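\documentclass[11pt]{amsart}

\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\one}{{\bf 1}}
\newcommand{\bbr}{{\mathbb R}}
\newcommand{\bbz}{{\mathbb Z}}
\newcommand{\bbc}{{\mathbb C}}
\newcommand{\bbt}{{\mathbb T}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqd}{\stackrel{d}{=}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}

\def\ol{\overline}
\def\Var{{\rm Var}}
\def\E{{\rm E}}
\def\esd{{\rm ESD}}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Lebesgue decomposition of limiting spectra]{The Lebesgue decomposition of limiting spectral distributions for arbitrary stationary Gaussian entries}
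\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Symmetrize an $N\times N$ block of a real, mean zero stationary Gaussian field and divide it by $\sqrt N$. With no assumption on the spectral measure of the field, we prove that every subsequential limit of the eigenvalue distribution is absolutely continuous apart from an atom at zero, whose mass is given by a K\"onig--Hall formula. This yields a necessary and sufficient condition for absolute continuity. Away from zero, the result comes from a variance criterion for general mean zero Gaussian matrices. We also prove that a Hermitian matrix with independent mean zero Gaussian entries, circular complex off the diagonal, has mean eigenvalue density at most $4/|x|$ away from zero, whatever its size and its variances.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Let $(G_{i,j}:i,j\in\bbz)$ be a real, mean zero stationary Gaussian field. Write $\bbt$ for the circle, identified with $(-\pi,\pi]$, and $\iota=\sqrt{-1}$. The spectral measure of the field is the finite measure $\rho$ on $\bbt^2$ for which
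\[
 \E\left(G_{i,j}G_{i+u,j+v}\right)=\int e^{\iota(ux+vy)}\rho(dx,dy),\quad i,j,u,v\in\bbz\,.
\]
Consider the symmetric matrices
\[
 \ol G_N(i,j):=(G_{i,j}+G_{j,i})/\sqrt N,\quad 1\le i,j\le N\,,
\]
and let $\esd(\ol G_N)$ be the probability measure that puts mass $1/N$ at each eigenvalue. When $\rho$ has a density $f$, Chakrabarty, Hazra and Sarkar \cite{CHS} proved that $\esd(\ol G_N)$ has a deterministic limit $\nu_f$; see also \cite{PP}. They allowed a discrete component of $\rho$ as well, and left the singular continuous component for future work.

Chakrabarty and Hazra \cite{CH} asked when $\nu_f$ is absolutely continuous. They showed that it is so if $f(x,y)+f(y,x)$ is bounded away from zero, by splitting off a free semicircular summand. For bounded $f$, absolute continuity away from the origin also follows from a bound of Ajanki, Erd\H{o}s and Kr\"uger on quadratic vector equations \cite[Theorem 2.1]{AEK}. For variance profiles with finitely many blocks, the behaviour at the origin was described by Kr\"uger and Renfrew \cite{KR}.

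These arguments need a limit that is described by free probability, which may not be the case for singular $\rho$. Indeed, the uniform measures on the circles $y=-x$ and $y=x$ give the Toeplitz and Hankel laws of Bryc, Dembo and Jiang \cite{BDJ}, who conjectured that both have densities. Sen and Vir\'ag \cite{SV} obtained a bounded density in the Toeplitz case, by spectral averaging over positive perturbations. The Hankel case is listed as open in \cite{BV}. All of these problems are instances of the following one.

\begin{question}\label{q1}
For an arbitrary spectral measure $\rho$, what is the singular part of a limit of $\esd(\ol G_N)$?
\end{question}

Let $\lambda$ be the uniform probability measure on $\bbt$, and put
\[
 \kappa(\rho):=\sup\left\{\lambda(A)+\lambda(B)-1:\ \rho(A\times B)=\rho(B\times A)=0\right\}\in[0,1]\,,
\]
where $A$ and $B$ range over the Borel subsets of $\bbt$. Our main result answers Question \ref{q1} completely.

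\begin{theorem}\label{t1}
Let $\rho$ be arbitrary. Every subsequence of $(\esd(\ol G_N))$ has a further subsequence that converges weakly in probability to a deterministic probability measure. Every such limit $\nu$ has the form
\[
 \nu(dx)=\kappa(\rho)\,\delta_0(dx)+p(x)\,dx,\qquad p\in L^1(\bbr)\,.
\]
In particular, $\nu$ is absolutely continuous if and only if
\[
 \rho(A\times B)+\rho(B\times A)>0\quad\text{whenever}\quad\lambda(A)+\lambda(B)>1\,.
\]
\end{theorem}

Convergence of the whole sequence is neither assumed nor asserted; the singular part is the same for all limit points. Taking $\rho$ with a density settles the question of \cite{CH}. If both marginals of $\rho$ equal $\lambda$, then $\rho(A\times B)\ge\lambda(A)+\lambda(B)-1$, so all limits are absolutely continuous however irregular $\rho$ may be. The Toeplitz and Hankel laws are two such examples.

Away from the origin, stationarity is used only to verify a bound on fluctuations. By a \emph{Gaussian matrix} we mean a finite sum $\sum_ag_aA_a$, where the $g_a$ are i.i.d.\ real standard normal variables and the $A_a$ are deterministic complex matrices. It is Hermitian if all the $A_a$ are. We write $\tr$ for the normalized trace.

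\begin{theorem}\label{t2}
Let $X_N$ be $N\times N$ Hermitian Gaussian matrices with $\sup_N\E\tr X_N^2<\infty$. Suppose that for each $\eps>0$ there is $C_\eps<\infty$ such that
\begin{equation}\label{eq.var}
 \limsup_{N\to\infty}\frac1N\Var\left[\Tr\Phi(X_N)\right]\le C_\eps\|\Phi'\|_{L^1}^2+\eps\|\Phi'\|_\infty^2
\end{equation}
for all real functions $\Phi$ with $\Phi'\in C_c^\infty(\bbr)$. Then every weak limit point of $\E[\esd(X_N)]$ is absolutely continuous on $\bbr\setminus\{0\}$.
\end{theorem}

By Facts \ref{f.matrix} and \ref{f.es} below, \eqref{eq.var} holds for any sum of $O(N)$ independent Hermitian matrices of bounded rank. Hence it holds for real or complex matrices with independent entries and any variance profile. It is natural to ask for a bound at finite $N$ in that case.

\begin{question}\label{q2}
Can the mean eigenvalue density of a Gaussian matrix with independent entries be bounded without any knowledge of the variances?
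\end{question}

Bounds on the mean density are known as Wegner estimates. Those of \cite{MS,APSSS,PSSS} require either equal variances or independent GOE or GUE summands in diagonal blocks. The argument of \cite{KN} for random hopping models gives a constant that grows with the number of entries in a row. In the complex case no such restriction is needed.

\begin{theorem}\label{t3}
Let $X$ be an $N\times N$ Hermitian matrix with $X(j,k)=\sigma_{jk}\zeta_{jk}$ for $j\le k$. Here the numbers $\sigma_{jk}=\sigma_{kj}\ge0$ are arbitrary, and the $\zeta_{jk}$ are independent, standard complex normal for $j<k$ and standard real normal for $j=k$. Then on $\bbr\setminus\{0\}$ the measure $\E[\esd(X)]$ has a density bounded by $4/|x|$.
\end{theorem}

The form $1/|x|$ is forced by scaling. By conditioning, the $\sigma_{jk}$ may be random, provided they are independent of the $\zeta_{jk}$. So Theorem \ref{t3} covers complex Gaussian weights on any random graph, and heavy tailed scale mixtures. It is a counterpart, for the random matrix itself, of the bound in \cite[Theorem 2.1]{AEK} for the deterministic equation.

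The proof of Theorem \ref{t2} splits a Gaussian matrix according to the eigenvalues of its covariance. There are only $O(N)$ large ones, and they are handled by a dilation argument that goes back to Klopp \cite{K,KN}. The small ones obey an approximate Dyson equation, as in \cite{HT,BBvH}, and for it we adapt the bound of \cite{AEK}. The intermediate ones carry little variance. For the atom, we turn a fractional matching subordinate to $\rho$ into an auxiliary matrix whose expected determinant is a sum of non-negative terms, and then compare that matrix with $\ol G_N$. Theorem \ref{t3} is proved independently, from a cancellation between rows. Section \ref{sec:proof} contains the proofs, and Section \ref{sec:appendix} lists the standard facts on which they rely.

\section{Proofs}\label{sec:proof}

For a matrix $A$, the operator, trace and Hilbert--Schmidt norms are denoted by $\|A\|$, $\|A\|_1$ and $\|A\|_2$. We put $|A|^2=A^*A$, $\re A=(A+A^*)/2$ and $\im A=(A-A^*)/2\iota$. For a Hermitian Gaussian matrix $Y=\sum_ag_aA_a$ of size $N$, define
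\[
 \gamma(Y):=\frac1N\Big\|\sum_aA_a\otimes A_a\Big\|_2^2=\frac1N\sum_{a,b}(\Tr A_aA_b)^2\,.
\]
We begin with Theorem \ref{t2}, for which two lemmas are needed.

\begin{lemma}\label{l.diffuse}
Let $Y$ be a Hermitian Gaussian matrix with $\E\tr Y^2\le K$. For every deterministic Hermitian $B$ and all $y,L>0$,
\[
 \left|\E\tr\left[Y(B+Y-\iota y)^{-1}\right]\right|\le1+\frac{5K}{y\sqrt L}+\Big(1+\frac{3L}{y^2}\Big)\frac{\gamma(Y)}{y^4}\,.
\]
Thus for fixed $K$ and $y$, the left hand side is at most $1+o(1)$ as $\gamma(Y)\to0$, uniformly in $N$ and $B$.
\end{lemma}

\begin{proof}
Let $\cS(T):=\sum_aA_aTA_a$, and assume at first that $\cS(I)\le LI$. Then $\cS$ has norm at most $L$ for the operator norm, and by duality for the trace norm. Put $\cG:=(B+Y-\iota y)^{-1}$, $M:=\E\cG$ and $D:=\E[\cS(\cG)\cG]-\cS(M)M$. Gaussian integration by parts gives $\E[Y\cG]=-\cS(M)M-D$, and therefore
\begin{equation}\label{eq.dyson}
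 (B-\iota y-\cS(M))M=I+D\,.
\end{equation}
By Fact \ref{f.gauss},
\[
 D=\int_0^1\sum_{a,b}\E\left[A_a\cG A_b\cG A_a\cG_tA_b\cG_t\right]dt\,,
\]
where $\cG_t$ is the resolvent formed with a correlated copy of $Y$. If $T=\sum_aA_a\otimes A_a$ and $F$ is the flip on $\bbc^N\otimes\bbc^N$, then for any matrices $U_i$,
\[
 \sum_{a,b}\Tr(A_aU_1A_bU_2A_aU_3A_bU_4)=\Tr\left[FT(U_1\otimes U_3)T(U_2\otimes U_4)\right].
\]
The modulus of this is at most $\|T\|_2^2\prod_i\|U_i\|$. Hence $\|D\|_1\le N\gamma(Y)/y^4$.

Let $W:=yI+\cS(\im M)\ge yI$ and $R:=(B-\iota y-\cS(M))^{-1}$. Then $\|R\|\le1/y$, and \eqref{eq.dyson} gives $\|M-R\|_1\le\|D\|_1/y$. The matrix $V:=\im R=RWR^*$ is positive definite and satisfies $R^*V^{-1}R=W^{-1}$. Since $|\Tr Z^2|\le\|Z\|_2^2$ for every $Z$,
\begin{align*}
 |\Tr[\cS(R)R]|&\le\sum_a\|V^{-1/2}RA_aV^{1/2}\|_2^2=\Tr[W^{-1}\cS(V)]\\
 &\le\Tr[W^{-1}\cS(\im M)]+\frac Ly\|M-R\|_1\le N+\frac L{y^2}\|D\|_1\,.
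\end{align*}
Also, $|\Tr[\cS(M)M-\cS(R)R]|\le(2L/y)\|M-R\|_1$. This proves the claim in the present case, even without the middle term.

In general, let $P$ be the spectral projection of $\cS(I)$ for $[0,L]$. As $\tr\cS(I)\le K$, the corank of $P$ is at most $KN/L$. The preceding case applies to $\tilde Y:=PYP$, and $\gamma(\tilde Y)\le\gamma(Y)$. Let $\tilde\cG$ be the corresponding resolvent. Both $Y-\tilde Y$ and $\cG-\tilde\cG$ have rank at most $r:=2KN/L$, so
\[
 |\Tr(Y\cG-\tilde Y\tilde\cG)|\le\|Y-\tilde Y\|_1/y+\|\tilde Y\|_2\|\cG-\tilde\cG\|_2\le3\sqrt r\,\|Y\|_2/y\,.
\]
The expectation of the right hand side is at most $5KN/(y\sqrt L)$.
\end{proof}

By diagonalizing its covariance, a Hermitian Gaussian matrix can be written as $X=\sum_ag_aA_a$ with $\Tr A_aA_b=0$ for $a\ne b$. Given $0<\delta'<\delta$, write $X=X^{\rm lo}+X^{\rm mid}+X^{\rm hi}$, where the three independent summands collect the terms with $\|A_a\|_2^2$ in $[0,\delta']$, $(\delta',\delta]$ and $(\delta,\infty)$ respectively.

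\begin{lemma}\label{l.split}
Let $X_N$ be Hermitian Gaussian matrices with $\E\tr X_N^2\le K$. Within any subsequence there is a further one, and there are thresholds $\delta'=\delta'_N\to0$, such that $\gamma(X_N^{\rm lo})\to0$ and
\[
 \lim_{\delta\downarrow0}\limsup_{N\to\infty}\E\tr(X_N^{\rm mid})^2=0\,.
\]
Moreover, $X_N^{\rm hi}$ has at most $KN/\delta$ terms.
\end{lemma}

\begin{proof}
Let $b_N(t):=N^{-1}\sum_a\|A_a\|_2^2\one(\|A_a\|_2^2\le t)$. Pass to a subsequence along which $b_N(1/k)$ has a limit $c_k$ for each $k$. The $c_k$ decrease to some $c$. If $k_N\to\infty$ slowly enough, then $b_N(1/k_N)\to c$. With $\delta_N'=1/k_N$ and $\delta=1/k$, we get $\E\tr(X_N^{\rm mid})^2\to c_k-c$. The bound $\gamma(X_N^{\rm lo})\le K\delta_N'$ and the last assertion follow from $\sum_a\|A_a\|_2^2\le KN$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Let $\E\tr X_N^2\le K$. Work along a subsequence for which $\E[\esd(X_N)]\to\nu$ and Lemma \ref{l.split} applies. Fix a real $\phi=\Phi'\in C_c^\infty(\bbr)$. Then $\E\tr[X_N\phi(X_N)]\to\int x\phi\,d\nu$, and we estimate the contributions of the three summands of the first factor.

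The signed measure $m_N(\cdot):=\E\tr[X_N^{\rm lo}\one(X_N\in\cdot)]$ has total variation at most $\sqrt K$. Let $P_y$ be the Poisson kernel. Conditioning on $X_N-X_N^{\rm lo}$ and taking imaginary parts in Lemma \ref{l.diffuse} gives $\limsup_N\|P_y*m_N\|_\infty\le1/\pi$ for each $y>0$. Since $P_y*\phi\to\phi$ uniformly as $y\downarrow0$,
\[
 \limsup_N\left|\E\tr[X_N^{\rm lo}\phi(X_N)]\right|\le\|\phi\|_{L^1}/\pi\,.
\]
Next, $|\E\tr[X_N^{\rm mid}\phi(X_N)]|\le\|\phi\|_\infty(\E\tr(X_N^{\rm mid})^2)^{1/2}$. Finally, with $a$ running over the terms of $X_N^{\rm hi}$, integration by parts gives
\[
 \E\Tr[X_N^{\rm hi}\phi(X_N)]=\sum_a\E\Big[g_a\frac{\partial}{\partial g_a}\Tr\Phi(X_N)\Big]=\E\Big[\Tr\Phi(X_N)\sum_a(g_a^2-1)\Big].
\]
By Cauchy--Schwarz, the modulus of this is at most $(2KN\delta^{-1}\Var[\Tr\Phi(X_N)])^{1/2}$.

Given $\eta>0$, choose first $\delta$ small, and then $\eps$ in \eqref{eq.var} small compared with $\delta$. The three estimates yield a constant $C$, not depending on $\phi$, such that
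\[
 \Big|\int x\phi(x)\,\nu(dx)\Big|\le C\|\phi\|_{L^1}+\eta\|\phi\|_\infty\,.
\]
Let $S$ be a compact Lebesgue null subset of $(0,\infty)$ or of $(-\infty,0)$. Let $\phi\to\one_S$ pointwise, with $0\le\phi\le1$ and uniformly bounded supports. This gives $\int_S|x|\,\nu(dx)\le\eta$. As $\eta$ is arbitrary, $\nu(S)=0$.
\end{proof}

We now turn to Theorem \ref{t1}. For $x,y\in[-\pi,\pi]$, define
\[
 e_x:=N^{-1/2}\left(e^{\iota(j-(N+1)/2)x}\right)_{1\le j\le N},\qquad S_{x,y}:=e_xe_y^T+e_ye_x^T\,.
\]
The definition of $\rho$ shows that
\begin{equation}\label{eq.cov}
 \E\left[\ol G_N(i,j)\ol G_N(k,l)\right]=N\int S_{x,y}(i,j)\ol{S_{x,y}(k,l)}\,\rho(dx,dy)\,.
\end{equation}
Averaging $\rho$ with its image under $(x,y)\mapsto(y,x)$ changes neither \eqref{eq.cov} nor $\kappa:=\kappa(\rho)$. So we assume from now on that $\rho$ is symmetric.

For a finite measure $\sigma$ on $\bbt^2$, let $W_\sigma$ be a real Gaussian white noise with intensity $\sigma$, and define the complex symmetric Gaussian matrix
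\[
 Y_\sigma:=\sqrt N\int S_{x,y}\,W_\sigma(dx,dy)\,.
\]
For a Gaussian matrix $Y$, let $Y'$ denote an independent copy, and put $\widehat Y:=Y+\iota Y'$. Comparing covariances with \eqref{eq.cov}, we find that
\begin{equation}\label{eq.rep}
 \ol G_N\eqd\re Y_\rho+\im Y_\rho',\qquad \ol G_N+\iota\ol G_N'\eqd\widehat Y_\rho\,.
\end{equation}
The next lemma is a substitute for independence of the rows.

\begin{lemma}\label{l.pieces}
Let $A$ be $Y_\sigma$ or $\ol G_N$. Let $\ell\ge1$ and $r\ge10\ell$ be integers, and $q:=\lceil N/\ell\rceil$. There are independent pairs $(B_j,E_j)$, $1\le j\le q$, of jointly Gaussian matrices such that
\[
 A\eqd\sum_{j=1}^q(B_j+E_j),\qquad\rank B_j\le8r,\qquad\sum_{j=1}^q\E\|E_j\|_1^2\le C4^{-r}N\,.
\]
The constant $C$ depends only on the mass of $\sigma$ or $\rho$. If $A=\ol G_N$, the matrices $B_j$ and $E_j$ are real symmetric.
\end{lemma}

\begin{proof}
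Divide $\bbt$ into $q$ equal intervals $I_j$ with midpoints $x_j$. Let $\Lambda$ be the diagonal matrix with entries $(k-(N+1)/2)/N$, so that $\|\Lambda\|\le1/2$ and $e_x=\exp(\iota N(x-x_j)\Lambda)e_{x_j}$. The contribution of $I_j\times\bbt$ to $Y_\sigma$ equals $\sum_{m\ge0}(a_mb_m^T+b_ma_m^T)$, where
\[
 a_m:=\frac{\Lambda^me_{x_j}}{m!},\qquad b_m:=\sqrt N\int_{I_j\times\bbt}(\iota N(x-x_j))^me_y\,W_\sigma(dx,dy)\,.
\]
Since $N|x-x_j|\le\pi\ell$ on $I_j$, the trace norm of the $m$-th term has $L^2$ norm at most $2(N\sigma(I_j\times\bbt))^{1/2}(\pi\ell/2)^m/m!$. For $m\ge10\ell$ we have $(\pi\ell/2)^m/m!\le2^{-m}$. Take $B_j$ to be the sum over $m<r$, which has rank at most $2r$, and $E_j$ to be the remainder. The case of $\ol G_N$ follows from \eqref{eq.rep}.
\end{proof}

To study the atom, let $\mu_A$ be the empirical distribution of the singular values of $A$. For random matrices with $\sup_N\E\tr|A_N|^2<\infty$, define
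\[
 \nul(A_N):=\lim_{s\downarrow0}\limsup_{N\to\infty}\E\mu_{A_N}([0,s])\,,
\]
where $N$ runs along the subsequence under consideration. If $\E[\esd(\ol G_N)]\to\nu$ along that subsequence, then $\nul(\ol G_N)=\nu(\{0\})$. By Fact \ref{f.matrix}, any two matrices satisfy
\begin{equation}\label{eq.usc}
 \mu_B([0,s])\le\mu_A([0,2s])+s^{-2}\tr|A-B|^2\,.
\end{equation}

\begin{prop}\label{p.lower}
Every limit point $\nu$ of $\E[\esd(\ol G_N)]$ satisfies $\nu(\{0\})\ge\kappa$.
\end{prop}

\begin{proof}
Suppose that $\rho(A\times B)=0$. By inner regularity we may take $A$ and $B$ compact. Their closed $t$-neighbourhoods $A_t$ and $B_t$ are finite unions of arcs. The vectors $e_x$ with $x\in\bbt\cap(2\pi/N)\bbz$ form an orthonormal basis. Let $P$ and $Q$ be the orthogonal projections onto the spans of those with $x\in A_t$ and $x\in B_t$ respectively. Then
\[
 \rank(\ol G_N-P\ol G_NQ^T)\le(2-\lambda(A)-\lambda(B))N+O(1)\,.
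\]
As $|e_x^*e_y|\le\pi/(N\,{\rm dist}(x,y))$, we have $|Pe_x|\to0$ for $x\notin A_t$, and likewise for $Q$. Hence \eqref{eq.cov} gives
\[
 \E\tr|P\ol G_NQ^T|^2\le4\int|Pe_x|^2|Qe_y|^2\,d\rho\le4\rho(A_t\times B_t)+o(1)\,.
\]
By \eqref{eq.usc}, $\nu([-2s,2s])\ge\lambda(A)+\lambda(B)-1-4s^{-2}\rho(A_t\times B_t)$. Let $t\downarrow0$, and then $s\downarrow0$.
\end{proof}

The reverse inequality requires three more lemmas. The first is a form of K\"onig's theorem, in the spirit of the duality theory of \cite{Ke}.

\begin{lemma}\label{l.konig}
For each $\eps\in(0,1)$ there are $L\ge1$ and a measure $\vartheta\le L\rho$, of mass at least $1-\kappa-2\eps$, both of whose marginals are at most $(1-\eps)\lambda$.
\end{lemma}

\begin{proof}
Let $c_L\le1$ be the infimum of $2-\lambda(A)-\lambda(B)+L\rho(A\times B)$ over Borel sets. Apply the max-flow min-cut theorem to two copies of the $n$-th dyadic partition of $\bbt$, with capacities $\lambda(I)$, $L\rho(I\times J)$ and $\lambda(J)$. It gives a function $0\le f_n\le L$ with $\int f_n\,d\rho\ge c_L$, such that the marginals of $f_n\rho$ are at most $\lambda$ on that partition. A weak limit point $f$ in $L^2(\rho)$ gives a measure $f\rho\le L\rho$ of mass at least $c_L$, with marginals at most $\lambda$. We can take $\vartheta=(1-\eps)f\rho$ once we show that $\sup_Lc_L\ge1-\kappa$.

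Choose $A_L,B_L$ within $1/L$ of the infimum, so that $\rho(A_L\times B_L)\le2/L$. Let $\rho_1$ be the marginal of $\rho$. Along a subsequence, $\one_{A_L}$ and $\one_{B_L}$ converge weakly in $L^2(\lambda+\rho_1)$ to functions $a$ and $b$ with values in $[0,1]$. From $\one_{A_L}(x)+\one_{B_L}(y)\le1+\one_{A_L\times B_L}(x,y)$ we get $a(x)+b(y)\le1$ for $\rho$-almost all $(x,y)$. Thus $\{a>t\}\times\{b>1-t\}$ is $\rho$-null, and $\lambda(a>t)+\lambda(b>1-t)\le1+\kappa$. Integration over $t\in(0,1)$ gives $\int(a+b)\,d\lambda\le1+\kappa$, which is what was needed.
\end{proof}

Fix $\eps$, $L$ and $\vartheta$ as above. Let $\alpha$ be the restriction of $\vartheta$ to the diagonal, and let $\beta$ be half of its restriction to the complement. Because $e_x(N+1-j)=\ol{e_x(j)}$, there is a unitary matrix $O$ such that $u_x:=Oe_x$ is real for every $x$. Define the real symmetric matrices
\[
 M:=N\int u_xu_x^T\,\alpha(dx,dy),\qquad Y:=OY_\beta O^T\,.
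\]
Note that $0\le M\le I$, and that $A\mapsto OAO^T$ preserves singular values. The identity \eqref{eq.match} below is a relative of the Godsil--Gutman formula for matching polynomials \cite{GG}.

\begin{lemma}\label{l.det}
There is $C<\infty$ such that for all large $N$ and all $s\in(0,1]$,
\[
 \E\det(sI+M+\iota Y)\ge e^{-CN}s^{(\kappa+4\eps)N}\,.
\]
\end{lemma}

\begin{proof}
Say that a point $(x,x)$ drawn from $\alpha$ carries one frequency $x$, and that a point $(x,y)$ drawn from $\beta$ carries two frequencies $x$ and $y$. For a finite collection $\omega$ of points, let $d(\omega)$ be the number of its frequencies, and $\Delta(\omega)\ge0$ the Gram determinant of the corresponding vectors $u_x$. Let $\Xi$ be a Poisson process with intensity $N(\alpha+\beta)$. We claim that
\begin{equation}\label{eq.match}
\begin{split}
 \E\det(sI+M+\iota Y)&=\sum_{n=0}^N\frac{N^n}{n!}\int s^{N-d(\omega)}\Delta(\omega)\,(\alpha+\beta)^{\otimes n}(d\omega)\\
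 &=\E\sum_{\omega\subset\Xi}s^{N-d(\omega)}\Delta(\omega)\,.
\end{split}
\end{equation}
The second equality is Mecke's formula \cite[Chapter 4]{LP}. Both sides of the first are weakly continuous in the pair $(\alpha,\beta)$, so it is enough to check it for finitely supported measures. In that case $M+\iota Y=UDU^T$, where the columns of $U$ are the vectors $u_x$ and $D$ is block diagonal. An atom of $N\alpha$ of mass $t$ gives the block $(t)$. An atom of $N\beta$ of mass $t$ gives the block $\iota g\sqrt t\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, with its own standard normal $g$. By the Cauchy--Binet formula,
\[
 \det(sI+UDU^T)=\sum_{|J|=|J'|}s^{N-|J|}\det D_{J,J'}\det(U^TU)_{J',J}\,.
\]
Now $\E\det D_{J,J'}$ vanishes unless $J=J'$ is a union of blocks, and then it is the product of their masses. This proves \eqref{eq.match}.

Choose an integer $\ell$ and $c>0$ such that $8/(\eps^2\ell)+c<\eps/8$. Partition $\bbt$ into intervals $J$ with $\lambda(J)=n_J/N$, for integers $\ell\le n_J<2\ell$. Call $\omega$ \emph{good} if its frequencies are at mutual distance at least $c/N$ on the circle, and each $J$ contains at most $n_J$ of them. We show that with probability at least $1/2$, $\Xi$ contains a good $\omega$ with $d(\omega)\ge(1-\kappa-4\eps)N$.

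The frequencies of $\Xi$ have mean measure at most $(1-\eps)N\lambda$. Their number in $J$ has variance at most $2n_J$, so it is at least $n_J-1$ with probability at most $8/(\eps^2\ell)$. Call a frequency bad if its interval $J$ contains more than $n_J$ frequencies, or if another frequency lies within distance $c/N$. By Mecke's formula, the expected number of bad frequencies is at most
\[
 N\left[8/(\eps^2\ell)+c+2\beta\{(x,y):{\rm dist}(x,y)\le c/N\}\right].
\]
This is less than $\eps N/8$ for large $N$, since $\beta$ does not charge the diagonal. Deleting all points that carry a bad frequency leaves a good collection. With probability at least $3/4$, this removes at most $\eps N$ frequencies. As $d(\Xi)$ has mean at least $(1-\kappa-2\eps)N$ and variance at most $2N$, the assertion follows.

In view of \eqref{eq.match}, it remains to prove that $\Delta(\omega)\ge e^{-CN}$ for good $\omega$. Since $c<1$, we can add frequencies, keeping the separation, until each $J$ has exactly $n_J$ of them. Adding unit vectors cannot increase a Gram determinant. Order the resulting frequencies as $x_1<\dots<x_N$, and put $x_{k+N}=x_k+2\pi$. The numbers $t_{k,m}:=x_{k+m}-x_k-2\pi m/N$ satisfy $|t_{k,m}|\le8\pi\ell/N$ and $\sum_{k=1}^Nt_{k,m}=0$. Equally spaced frequencies have Gram determinant one. So by Vandermonde's formula, with $\psi(t):=\log(2\sin(t/2))$,
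\[
 \log\Delta(\omega)\ge\sum_{m=1}^{N-1}\sum_{k=1}^N\left[\psi(2\pi m/N+t_{k,m})-\psi(2\pi m/N)\right].
\]
Let $\bar m:=\min(m,N-m)$. If $\bar m<8\ell$, each summand is bounded below by a constant depending on $c$ and $\ell$, by the separation. If $\bar m\ge8\ell$, the first order Taylor terms cancel in the sum over $k$, and $|\psi''|=O(N^2/\bar m^2)$ on the relevant range. The inner sum is then $O(N\ell^2/\bar m^2)$. Summing over $m$ completes the proof.
\end{proof}

For a random $N\times N$ matrix $A$ and $s>0$, put
\[
 U_s(A):=\frac1{2N}\E\log\det(s^2I+|A|^2),\qquad V_s(A):=\frac1{2N}\log\E\det(s^2I+|A|^2)\,.
\]
Jensen's inequality gives $U_s\le V_s$. We shall repeatedly use the expansion
\begin{equation}\label{eq.minors}
 \det(s^2I+|A|^2)=\sum_{|J|=|J'|}s^{2(N-|J|)}|\det A_{J,J'}|^2\,.
\end{equation}
For $s,t_0\in(0,1)$ and $t\ge0$,
\[
 \one(t\le s)-\frac{1+t^2}{|\log s|}\le\frac{\log\sqrt{s^2+t^2}}{\log s}\le\one(t\le t_0)+\frac{\log t_0}{\log s}\,,
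\]
and consequently
\begin{equation}\label{eq.null}
 \nul(A_N)=\lim_{s\downarrow0}\limsup_{N\to\infty}\frac{U_s(A_N)}{\log s}\,.
\end{equation}
The next lemma allows $U_s$ to be replaced by $V_s$ in \eqref{eq.null} for our matrices. Its proof integrates out one piece at a time, as in Barvinok's work on random determinants \cite{Ba}.

\begin{lemma}\label{l.anneal}
Let $A$ be $Y_\sigma$ or $\ol G_N$, and let $B$ be deterministic. If $0<s<1/100$ and $N\ge1+\log(1/s)$, then
\[
 V_s(B+A)\le U_s(B+A)+C\log\log(1/s)\,,
\]
where $C$ depends only on the mass of $\sigma$ or $\rho$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{l.pieces} with $\ell=\lceil\log(1/s)\rceil$ and $r=10\ell$. Then $qr\le20N$, and the numbers $\tau_j^2:=s^{-2}\E\|E_j\|_1^2$ satisfy $\sum_j\tau_j^2\le CN$. For a deterministic matrix $H$ and $0\le j\le q$, let
\[
 Z_j(H):=\E\det\Big(s^2I+\Big|H+\sum_{k>j}(B_k+E_k)\Big|^2\Big)\,.
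\]
The function $t\mapsto\log(s^2+t^2)$ is $s^{-1}$-Lipschitz. By Fact \ref{f.matrix}, so is $\log Z_j$ with respect to the trace norm. Since $B_j$ always has rank at most $8r$, every minor of $H+B_j$ has degree at most $8r$ in the underlying Gaussian variables. By \eqref{eq.minors}, $p:=Z_j(H+B_j)$ is a positive polynomial of degree at most $16r$. The Cauchy--Schwarz inequality and Facts \ref{f.gauss} and \ref{f.cw} now give
\begin{align*}
 \log Z_{j-1}(H)&\le\log\E\left[p\,e^{\|E_j\|_1/s}\right]\le\tfrac12\log\E p^2+\tau_j+\tau_j^2\\
 &\le\E\log p+Cr\log r+\tau_j+\tau_j^2\\
 &\le\E\log Z_j(H+B_j+E_j)+Cr\log r+2\tau_j+\tau_j^2\,.
\end{align*}
Iterate this for $j=1,\dots,q$, starting from $H=B$. The errors add up to at most $CN\log r$.
\end{proof}

\begin{prop}\label{p.upper}
Every limit point $\nu$ of $\E[\esd(\ol G_N)]$ satisfies $\nu(\{0\})\le\kappa$.
\end{prop}

\begin{proof}
Work along a subsequence for which $\E[\esd(\ol G_N)]\to\nu$ and Lemma \ref{l.split} applies to $Y$. Constants below do not depend on $N$ or $s$.

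Since $|sI+H|^2\le2(s^2I+|H|^2)$ for every $H$, Lemma \ref{l.det} gives $V_s(M+\iota Y)\ge(\kappa+4\eps)\log s-C$. By Lemma \ref{l.anneal} and \eqref{eq.null}, $\nul(M+\iota Y)\le\kappa+4\eps$. By \eqref{eq.usc} and Lemma \ref{l.split}, we can fix $\delta>0$ so small that
\begin{equation}\label{eq.up1}
 \nul(A)\le\kappa+5\eps,\qquad\text{where }A:=M+\iota Y^{\rm hi}+\iota Y^{\rm lo}\,.
\end{equation}

Next we make the last summand circular. Let $Z$ be an independent copy of $Y^{\rm lo}$, and put $F(t):=U_s(A+tZ)$ for $t\in\bbc$. By \eqref{eq.minors}, $F$ is continuous and subharmonic, and $F(t)\le\log|t|+O(1)$ at infinity. Fact \ref{f.bw} gives $F(0)\le\max_{[1,2]}F+2$. With $\cH(H):=\left(\begin{smallmatrix}0&H\\H^*&0\end{smallmatrix}\right)$, we have $\det(s^2I+|H|^2)=|\det(\cH(H)-\iota s)|$. Hence for real $t$,
\[
 tF'(t)=\re\E\tr\left[t\cH(Z)\left(\cH(A)+t\cH(Z)-\iota s\right)^{-1}\right].
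\]
Condition on $A$ and apply Lemma \ref{l.diffuse}, noting that $\gamma(t\cH(Z))=2t^4\gamma(Y^{\rm lo})\to0$. This shows that $|tF'(t)|\le1+o(1)$ uniformly on $[1,2]$. Therefore, for each fixed $s$ and all large $N$,
\begin{equation}\label{eq.up2}
 U_s(A)=F(0)\le F(1)+3=U_s(A+Z)+3\,.
\end{equation}

Finally we compare $A+Z$ with $\ol G_N$. Write $Y^{\rm hi}=\sum_{a=1}^dg_aA_a$, where $d\le CN$. Let $|\alpha|$ be the mass of $\alpha$, and put $A_0:=2M/\sqrt{N|\alpha|}$, or $A_0:=0$ if $\alpha=0$. This is the coefficient of the standard normal variable $W_\alpha(\bbt^2)/\sqrt{|\alpha|}$ in $OY_\alpha O^T$. Since $\alpha+\beta\le L\rho$, there is a Gaussian matrix $R$ such that
\[
 OY_{L\rho}O^T\eqd\sum_{a=0}^dg_aA_a+Y^{\rm lo}+R\,,
\]
with independent summands. On the other hand,
\[
 A+Z\eqd\sum_{a=0}^dh_aA_a+\widehat{Y^{\rm lo}},\qquad h:=\left(\tfrac12\sqrt{N|\alpha|},\iota g_1,\dots,\iota g_d\right),
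\]
where $h$ is independent of $\widehat{Y^{\rm lo}}$ and $\E|h|^2\le CN$.

Given $\widehat{Y^{\rm lo}}$, each minor of $O\widehat Y_{L\rho}O^T$ is a holomorphic polynomial in the remaining complex Gaussian variables. Apply Fact \ref{f.fock}(i) to it, at the point whose first $d+1$ coordinates are a fixed value of $h$ and whose other coordinates vanish. Averaging over $\widehat{Y^{\rm lo}}$ and using \eqref{eq.minors}, we obtain for every fixed $h$
\[
 V_s\Big(\sum_ah_aA_a+\widehat{Y^{\rm lo}}\Big)\le\frac{|h|^2}{4N}+V_s(\widehat Y_{L\rho})\,.
\]
By \eqref{eq.rep}, \eqref{eq.minors} and Fact \ref{f.fock}(ii), $V_s(\widehat Y_{L\rho})\le\frac12\log(2L)+V_s(\ol G_N)$. Now use $U_s\le V_s$ conditionally on $h$, and then Lemma \ref{l.anneal}. For small $s$ and large $N$, this gives
\[
 U_s(A+Z)\le C+V_s(\ol G_N)\le U_s(\ol G_N)+C'\log\log(1/s)\,.
\]
Combine this with \eqref{eq.up2} and divide by $\log s<0$. By \eqref{eq.null} and \eqref{eq.up1},
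\[
 \nu(\{0\})=\nul(\ol G_N)\le\nul(A)\le\kappa+5\eps\,.
\]
Since $\eps$ was arbitrary, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
By \eqref{eq.cov}, $\E\tr\ol G_N^2\le4\rho(\bbt^2)$, so the measures $\E[\esd(\ol G_N)]$ are tight. Apply Lemma \ref{l.pieces} with $\ell=1$. By Fact \ref{f.matrix}, deleting $B_j+E_j$ changes $\Tr\Phi(\ol G_N)$ by at most $8r\|\Phi'\|_{L^1}+\|E_j\|_1\|\Phi'\|_\infty$. So for every $r\ge10$, Fact \ref{f.es} gives
\[
 \frac1N\Var\left[\Tr\Phi(\ol G_N)\right]\le128r^2\|\Phi'\|_{L^1}^2+C4^{-r}\|\Phi'\|_\infty^2\,.
\]
In particular $\Var[\tr\Phi(\ol G_N)]\to0$. Thus $\esd(\ol G_N)$ converges weakly in probability to a deterministic $\nu$ along a subsequence exactly when its mean does. The same bound verifies \eqref{eq.var}, so $\nu$ is absolutely continuous away from zero by Theorem \ref{t2}. Propositions \ref{p.lower} and \ref{p.upper} identify the atom.
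\end{proof}

It remains to prove Theorem \ref{t3}. The contribution of a single row to the density admits no universal bound, as the centre of a large star shows. We shall add correction terms that sum to zero over the rows. The following lemma bounds a corrected row.

\begin{lemma}\label{l.row}
Let $\zeta$ be a standard complex normal vector in $\bbc^n$, and let $Q:=c+\zeta^*K\zeta$, where $\im c>0$ and $\im K\ge0$. Then
\[
 T:=\im\left[\frac{\zeta^*K\zeta}{Q}+\frac{\Tr K}{\ol Q}-\frac{\zeta^*K^2\zeta}{|Q|^2}\right]\quad\text{satisfies}\quad|\E T|\le3\pi+1\,.
\]
\end{lemma}

\begin{proof}
Write $K=A+\iota B$ with $A,B$ Hermitian, and $Q=u+\iota v$ with $u,v$ real. Thus $v=\im c+\zeta^*B\zeta>0$. Since $\zeta^*K\zeta=Q-\E Q+\Tr K$,
\[
 T=-\im\frac{\E Q}Q+2\,\frac{u\Tr B-\re\langle A\zeta,B\zeta\rangle}{|Q|^2}\,.
\]
Regard $\theta:=\arg Q\in(0,\pi)$ and $w:=\log v$ as functions on $\bbr^{2n}$. Then
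\[
 \nabla\theta=\frac{2(uB\zeta-vA\zeta)}{|Q|^2},\qquad\nabla w=\frac{2B\zeta}v,\qquad\Delta w=\frac{4\Tr B}v-\frac{4|B\zeta|^2}{v^2}\,,
\]
where $\Delta$ now denotes the Laplacian. Substitution shows that
\begin{equation}\label{eq.T}
 T=-\im\frac{\E Q}Q+\frac12\nabla\theta\cdot\nabla w+\frac14\sin(2\theta)\,\Delta w\,.
\end{equation}
We have $\Delta w\ge0$, because $|B\zeta|^2\le v\Tr B$. Also $0\le\zeta\cdot\nabla w\le2$. Integration by parts against the weight $e^{-|\zeta|^2}$ yields
\[
 \E\Delta w=2\E[\zeta\cdot\nabla w]\le4,\qquad\left|\E[\nabla\theta\cdot\nabla w]\right|=\left|\E[\theta(2\zeta\cdot\nabla w-\Delta w)]\right|\le4\pi\,.
\]
So the last two terms of \eqref{eq.T} contribute at most $2\pi+1$.

For the first term, put $R_t:=\im(e^{-\iota t}Q)=|Q|\sin(\theta-t)$ and $m(t):=\E R_t$. For every value of $\zeta$,
\[
 \Big|\im\frac{\E Q}Q\Big|=\frac{|m(\theta)|}{|Q|}=\lim_{h\downarrow0}\frac1{2h}\int_0^\pi|m(t)|\,\one(|R_t|<h)\,dt\,.
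\]
Each $R_t$ is a constant plus a real linear combination of independent exponential variables. So it is either constant or has a log-concave density. In both cases, using Fact \ref{f.lc} in the second,
\[
 |m(t)|\,P(|R_t|<h)\le2h+hP(|R_t|<h)\,.
\]
As $\int_0^\pi P(|R_t|<h)\,dt\to0$, Fatou's lemma gives $\E|\im(\E Q/Q)|\le\pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Let $\im z>0$ and $\cG:=(z-X)^{-1}$. Fix $k$, and let $\cG^{(k)}$ be the corresponding resolvent of $X$ with its $k$-th row and column removed. Write $(X(j,k))_{j\ne k}=\Sigma\zeta$, where $\Sigma$ is diagonal with entries $\sigma_{jk}$. Put $K:=-\Sigma\cG^{(k)}\Sigma$ and $Q:=z-X(k,k)+\zeta^*K\zeta$. Then $\im K\ge0$, and the Schur complement formulas give $\cG(k,k)=1/Q$ and
\[
 \sum_{j:j\ne k}X(k,j)\cG(j,k)=-\frac{\zeta^*K\zeta}Q,\qquad\sum_{j:j\ne k}\sigma_{jk}^2\cG(j,j)=-\Tr K+\frac{\zeta^*K^2\zeta}Q\,.
\]
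If $T_k$ denotes the quantity $T$ of Lemma \ref{l.row} for this row, it follows that
\[
 \sum_kT_k=-\im\sum_{j\ne k}X(k,j)\cG(j,k)-\im\sum_{j\ne k}\sigma_{jk}^2\cG(j,j)\ol{\cG(k,k)}\,.
\]
The last term vanishes, because $\sigma_{jk}=\sigma_{kj}$. Conditioning on everything except $\zeta$, Lemma \ref{l.row} gives $|\E T_k|\le3\pi+1$.

For the diagonal, $\cG(k,k)=1/(\xi-X(k,k))$, where $\im\xi>0$ and $\xi$ is independent of $X(k,k)$. Every mean zero normal density $\varphi$ satisfies $|t|\varphi(t)\le(2\pi e)^{-1/2}$. Hence $|\E[X(k,k)\im\cG(k,k)]|\le\pi(2\pi e)^{-1/2}$. With $\nu:=\E[\esd(X)]$, we have shown that
\[
 \frac1\pi\Big|\im\int\frac{x\,\nu(dx)}{z-x}\Big|=\frac1\pi\left|\im\E\tr(X\cG)\right|\le3+\frac1\pi+\frac1{\sqrt{2\pi e}}<4\,.
\]
Thus the Poisson integral of the finite signed measure $x\,\nu(dx)$ is bounded by $4$. Letting $\im z\downarrow0$ shows that this measure has a density bounded by $4$ in modulus.
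\end{proof}

\begin{remark}
Hypothesis \eqref{eq.var} cannot be dropped from Theorem \ref{t2}. For $N=2^n$, $n\ge2$, there are anticommuting real symmetric matrices $\Gamma_1,\dots,\Gamma_n$ with $\Gamma_a^2=I$. The matrix $X_N=n^{-1/2}\sum_ag_a\Gamma_a$ has trace zero and satisfies $X_N^2=n^{-1}|g|^2I$. So its limiting law is $(\delta_{-1}+\delta_1)/2$.
\end{remark}

\begin{remark}
The proof of Theorem \ref{t3} uses complex entries in an essential way, because the square of a real normal variable is not log-concave. We conjecture that a bound $C/|x|$, with $C$ universal, holds also for real entries and for the density $p$ in Theorem \ref{t1}. Neither statement is proved here.
\end{remark}

\section{Appendix}\label{sec:appendix}

The standard results invoked in Section \ref{sec:proof} are stated below. Throughout, $g$ and $g'$ are independent standard normal vectors in $\bbr^n$.

The first fact follows from interlacing and the Lidskii--Mirsky inequalities; see Chapters III and IV of \cite{Bh}.

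\begin{fact}\label{f.matrix}
For Hermitian $A,B$ and $\Phi\in C^1(\bbr)$, the quantity $|\Tr\Phi(A)-\Tr\Phi(B)|$ is at most $\rank(A-B)\|\Phi'\|_{L^1}$, and also at most $\|A-B\|_1\|\Phi'\|_\infty$. For arbitrary $A,B$, the ordered singular values satisfy $\sum_i|s_i(A)-s_i(B)|^k\le\|A-B\|_k^k$ for $k=1,2$.
\end{fact}

Next come the Efron--Stein inequality, the Gaussian covariance identity and Gaussian concentration. See \cite{BLM} for the first and the last.

\begin{fact}\label{f.es}
If $F$ is a square integrable function of independent inputs, and $F_j$ is any function of all the inputs except the $j$-th, then $\Var F\le\sum_j\E(F-F_j)^2$.
\end{fact}

\begin{fact}\label{f.gauss}
For smooth complex valued $F,H$ with bounded derivatives, and $g^t:=tg+\sqrt{1-t^2}g'$,
\[
 \E[F(g)H(g)]-\E F(g)\,\E H(g)=\int_0^1\sum_b\E[\partial_bF(g)\,\partial_bH(g^t)]\,dt\,.
\]
If $F$ is a seminorm and $\tau^2=\E F(g)^2$, then $F$ is $\tau$-Lipschitz and $\E e^{2F(g)}\le e^{2\tau+2\tau^2}$.
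\end{fact}

The following is a case of Theorem 8 of \cite{CW}. Its second assertion comes from integrating the first.

\begin{fact}\label{f.cw}
There is an absolute constant $C$ such that every non-zero real polynomial $p$ of degree at most $d$, $d\ge1$, satisfies $P(|p(g)|\le t(\E p(g)^2)^{1/2})\le Cd\,t^{1/d}$ for $t>0$. Hence
\[
 \tfrac12\log\E p(g)^2\le\E\log|p(g)|+d\log(Cd)+d\,.
\]
\end{fact}

For a complex polynomial $p(z)=\sum_kc_kz^k$, in multi-index notation, one has $\E|p(g+\iota g')|^2=\sum_k2^{|k|}k!\,|c_k|^2$. Part (i) below follows from this by Cauchy--Schwarz, and part (ii) by projecting $p(g)$ onto the Hermite polynomials of top degree.

\begin{fact}\label{f.fock}
{\rm(i)} For every $h\in\bbc^n$, $|p(h)|^2\le e^{|h|^2/2}\,\E|p(g+\iota g')|^2$.

{\rm(ii)} If $p$ is homogeneous of degree $d$, then $\E|p(g+\iota g')|^2\le2^d\,\E|p(g)|^2$.
\end{fact}

The next fact is the Bernstein--Walsh inequality, that is, the maximum principle applied to the difference of $F$ and the Green function of $\bbc\setminus[1,2]$.

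\begin{fact}\label{f.bw}
If $F$ is continuous and subharmonic on $\bbc$, and $F(t)\le\log|t|+O(1)$ at infinity, then $F(0)\le\max_{[1,2]}F+\log(3+2\sqrt2)$.
\end{fact}

The last one concerns log-concave laws.

\begin{fact}\label{f.lc}
A log-concave probability density $p$ on $\bbr$ with mean $m$ satisfies $|t-m|\,p(t)\le1$ for almost every $t$.
\end{fact}

Indeed, the tail $S(t)=\int_t^\infty p$ is log-concave, so $S(t+u)\le S(t)e^{-up(t)/S(t)}$ for $t$ in the interior of the support. Hence $m-t\le\int_0^\infty S(t+u)\,du\le1/p(t)$, and the bound on $t-m$ follows by reflection.

\end{document}
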